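\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\br}{\operatorname{br}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\MA}{\operatorname{MA}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Bias}{\operatorname{Bias}}
\newcommand{\Mass}{\operatorname{Mass}}
\newcommand{\Omni}{\operatorname{Omni}}
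\newcommand{\CDL}{\operatorname{CDL}}

\title{The Optimal Exponent for Online Multiclass Omniprediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An omnipredictor issues one sequence of probability forecasts such that every
decision maker who best responds to them competes with a class of hypotheses.
With two outcomes the optimal regret is of order $\sqrt T$. With $K\ge3$
outcomes, \citet{hty} obtain $\widetilde O(T^{K/(K+1)})$, which leaves the
optimal exponent undetermined.

We determine it for every fixed $K$. Against a finite comparator class, the
minimax regret over all bounded decision tasks is $T^{K/(K+2)+o(1)}$. The
number of rounds needed for average regret $\eps$ therefore falls from
$\eps^{-(K+1)}$ to $\eps^{-(K+2)/2-o(1)}$. The same forecasts bound the swap
regret of every downstream agent at this rate, however many actions it has.
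The proof uses the cancellation between second-order multicalibration and
proper-loss drift found by \citet{oko}. This reduces omniprediction to a
geometric problem: round a stream of points online, with small error for all
convex functions at once. We solve that problem by showing that it suffices to
control how the rounding cells meet affine subspaces.
\end{abstract}

\tableofcontents

\section{Introduction}

A probability forecast is often published before its uses are known. The same
distribution over diagnoses, for example, may be read by parties with
different actions and different costs. Omniprediction \citep{gkrsw} asks for
forecasts that all of them can trust: whoever acts as though the forecast were
correct should do nearly as well as the best hypothesis for their own loss.

With $K$ possible outcomes, the expected loss of an action $a$ is an affine
function of the outcome distribution, $\ell(a,y)=b(a)-\ip{g(a)}{y}$. We call
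$g(a)$ the \emph{slope} of $a$. A hypothesis $h$ maps contexts to actions, and
its statistical complexity is carried by its slope map $g\circ h$. For a class
$\cG$ of slope maps, the benchmark is
\[
 \Omni_T(\cG)=\sup_{\ell}\ \sup_{h:\,g\circ h\in\cG}\
 \sum_{t=1}^T\big[\ell(\br(p_t),y_t)-\ell(h(x_t),y_t)\big],
\]
where $\ell$ ranges over all bounded decision tasks and $\br(p)$ is a best
response to the forecast $p$. The standard example is the family of
generalized linear losses $\Phi(a)-\ip ay$. There the slope is the action
itself, so $\cG$ is the hypothesis class, whatever the link $\nabla\Phi$.

The direct approach forecasts on a grid of spacing $\eps$ in the simplex.
Rounding costs $T\eps$, and the $\eps^{-(K-1)}$ buckets accumulate noise
$\sqrt{T\eps^{-(K-1)}}$. Balancing the two gives $T^{K/(K+1)}$, the rate of
\citet{hty}. For $K=2$ one can do better and reach $\sqrt T$ \citep{okk},
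because every binary proper loss is a mixture of threshold losses. No
comparable basis is available for $K\ge3$.

\begin{question}[Multiclass omniprediction]
What is the optimal exponent of $T$ in online omniprediction with $K$
outcomes?
\end{question}

A related question needs no hypotheses. An agent may compare its actions with
an arbitrary function $\phi$ of the forecast. The largest resulting regret is
the calibration decision loss of \citet{hw},
\[
 \CDL_T=\sup_\ell\ \sup_\phi\
 \sum_{t=1}^T\big[\ell(\br(p_t),y_t)-\ell(\phi(p_t),y_t)\big].
\]
It bounds the swap regret of every best-responding agent, and it can be kept
at $\widetilde O(\sqrt T)$ when $K=2$. For more outcomes, the guarantees of
\citet{rs} and \citet{riv} grow with the number of actions. The latter authors
ask whether this dependence can be improved in low dimensions. Ordinary
calibration removes it, again at the rate $T^{K/(K+1)}$.

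\begin{question}[Agents with arbitrarily many actions]
Can multiclass forecasts beat the calibration rate for all downstream agents,
with no dependence on their number of actions?
\end{question}

The answer to the first question is $K/(K+2)$, and the answer to the second is
yes. One forecaster gives both results.

\subsection{Contributions}

Throughout, $K$ is fixed and $T$ grows.

\paragraph{Omniprediction.}
For every $\eta>0$ and every finite $\cG$, there is a forecaster with
\[
 \Omni_T(\cG)=O\Big(T^\eta\big(T^{K/(K+2)}+\sqrt{T\log|\cG|}\big)\Big)
\]
with high probability against an adaptive adversary
(Theorem~\ref{thm:main}). Both terms are necessary, and the first is necessary
already for three hypotheses (Theorem~\ref{thm:lower}).

\paragraph{Downstream swap regret.}
The same bound holds for $\CDL_T$ on the same transcript. Taking $|\cG|=1$
gives $\CDL_T\le T^{K/(K+2)+o(1)}$. We do not claim that this exponent is
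optimal for $\CDL_T$, since our lower bound uses contexts.

\paragraph{The rounding theorem.}
The main new tool is an online procedure that rounds each point of a stream to
a representative (Theorem~\ref{thm:round}). For every Lipschitz convex
function, the average rounding error is at most $\delta$ and the total
curvature at the representatives is at most $\delta^{-K/2}$, both up to a
factor $T^\eta$. The procedure knows neither the function nor the future of
the stream.

\subsection{Technical overview}

\citet{oko} splits a loss difference into a bias term, linear in the residual,
and a drift term that favors the forecaster. Second-order multicalibration
bounds the bias of a test by a multiple of its squared size. For a smooth
loss, the drift is at least a multiple of the same square. With the right
learning rate the two cancel, and each bucket costs about the curvature of the
loss.

We apply this cancellation with a separate curvature at each forecast value.
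Our forecaster first draws a very precise \emph{virtual} forecast $q_t$, which
is multicalibrated, and then publishes a rounded version $p_t$. If $F$ is the
negative Bayes risk of the task, the regret is essentially
\[
 \sum_t(\text{error of $F$ in rounding $q_t$ to $p_t$})
 \;+\sum_{\text{distinct forecasts }p}(\text{curvature of $F$ at $p$}).
\]
A grid needs spacing $\delta$ to keep the first sum below $\delta T$, because
$F$ may have a kink wherever the $q_t$ concentrate. It then has
$\delta^{-(K-1)}$ points, which is too many once $K\ge3$. The cells must
instead be thin in the directions in which the data are concentrated and wide
in the others. Online, these shapes must be chosen before the concentration is
visible.

Our cells are the leaves of a constant-depth tree of ellipsoids. We show that
their average error is small for \emph{all} convex functions provided that, at
each node, no affine subspace crosses too much of the traffic
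(Lemma~\ref{lem:flats}). On a cell, a convex function of $k$ linear forms is
either close to a function of $k-1$ forms, which we treat by induction, or has
substantial Monge--Amp\`ere mass nearby. That mass is a measure on affine
subspaces, so the crossing condition controls it.

There are effectively only polynomially many affine subspaces, and
multiplicative weights can enforce the condition online. Apart from a few
restarts, the weights only increase. From their final values we build, in
hindsight, a cover by cells that were available at all times
(Lemma~\ref{lem:cover}). The procedure creates at most one representative per
cell of this cover, and this bounds the second sum.

\subsection{Relation to prior work}

Omniprediction was introduced by \citet{gkrsw}, and \citet{okk} obtained
near-optimal online rates for binary outcomes. For several outcomes,
\citet{lrs} study omniprediction together with downstream swap regret,
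\citet{hty} obtain the horizon $\eps^{-(K+1)}$ and allow infinite comparator
classes, and \citet{fp} give an oracle-efficient reduction. For agents with
$k$ actions and three outcomes, \citet{riv} obtain swap regret
$\widetilde O(\sqrt{kT})$.

The cancellation of mass against drift, and the use of tests localized to
buckets, are due to \citet{oko}. That paper studies swap-agnostic learning of
binary outcomes and suggests that its loss identity should be useful in higher
dimensions. Lemma~\ref{lem:growth} is a local version of its quadratic-growth
inequality. Theorem~\ref{thm:somc} adapts its potential argument, in the style
of defensive forecasting \citep{vts}.

Section~\ref{sec:round} also borrows several ideas. Reweighting to obtain low
crossing numbers comes from range searching \citep{cw}. Increasing exponential
weights are standard in online load balancing \citep{aafpw}. The induction on
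rank is modeled on the broad--narrow argument of \citet{bg}. The
self-concordance of log-Laplace transforms is from \citet{be}.

\section{Preliminaries}

This section fixes the protocol and proves the inequality that connects regret
to geometry. The constants $C,c>0$ depend only on $K$ and may change between
occurrences. The constant $C_\eta$ may also depend on $\eta$.

\subsection{Decision tasks and the online protocol}

Put $d=K-1\ge1$. Let $B_k$ be the closed unit ball of $\R^k$ and $B=B_d$. We
identify the outcomes with the vertices of a regular simplex $Y$ inscribed in
$B$, and distributions with points of $Y$.

A \emph{task} consists of an action set, a loss
$\ell(a,y)=b(a)-\ip{g(a)}y$ with $b$ bounded and $|g(a)|\le1$, and a rule
$\br(p)\in\arg\min_a\ell(a,p)$ for $p\in Y$. Every $[0,1]$-valued loss with
attained best responses has this form after division by $d$. The negative
Bayes risk
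\[
 F(p)=\sup_a\,-\ell(a,p),\qquad p\in\R^d,
\]
is convex and $1$-Lipschitz. The class $\cG$ is a nonempty finite set of maps
from contexts to $B$.

In round $t$ the forecaster sees $x_t$, draws $p_t\in Y$, and observes $y_t$.
The adversary may use the entire past, but $y_t$ may not depend on the random
draws of round $t$.

\subsection{Local curvature}

For a convex $1$-Lipschitz $F$, write
\[
 \Delta_F(p,\xi)=F(p+\xi)+F(p-\xi)-2F(p).
\]
This is convex in $\xi$ and lies in $[0,2|\xi|]$. Given an accuracy
$\delta\le1/2$, the \emph{curvature} of $F$ at $p$ is
\[
 \kappa_F(p)=\max\Big\{1,\ \sup_\xi\frac{\Delta_F(p,\xi)}{(|\xi|+\delta)^2}\Big\}
 \le\frac1{2\delta}.
\]

\begin{lemma}[Local quadratic growth]\label{lem:growth}
Fix a task, an action $a$, points $p,q,y\in Y$, and
$\kappa\in[\kappa_F(p),1/\delta]$. With $e=g(a)-g(\br(p))$,
\[
 \ell(\br(p),y)-\ell(a,y)
 \le\ip{y-q}e-\frac{|e|^2}{16\kappa}+\Delta_F\big(p,2(q-p)\big)+\delta .
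\]
\end{lemma}

\begin{proof}
The function $R(z)=\ell(\br(p),z)-\ell(a,z)$ is affine with gradient $e$. For
every $u$,
\[
 \ell(\br(p),p+u)=-2F(p)-\ell(\br(p),p-u)\le-2F(p)+F(p-u),
\]
and $-\ell(a,p+u)\le F(p+u)$. Hence $R(p+u)\le\Delta_F(p,u)$. By convexity,
\[
 R(q)+\ip\xi e\le\tfrac12\Delta_F(p,2(q-p))+\tfrac12\Delta_F(p,2\xi)
 \le\Delta_F(p,2(q-p))+4\kappa|\xi|^2+\kappa\delta^2 .
\]
Take $\xi=e/(8\kappa)$ and use $R(y)=R(q)+\ip{y-q}e$.
\end{proof}

\section{Second-Order Multicalibration with Rounded Forecasts}

Lemma~\ref{lem:growth} measures the residual at $q$, while the test $e$
depends on $p$. This section controls such tests for any way of passing from
$q$ to $p$.

\begin{definition}[Rounding procedure]
A rounding procedure is a deterministic online algorithm that reads
$q_1,\dots,q_T\in Y$ and, after reading $q_t$, outputs a distribution $\mu_t$
on $\{q_1,\dots,q_t\}$. Its set of \emph{representatives} $P$ is the union of
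the supports of the $\mu_t$.
\end{definition}

Let $Y_0\subseteq Y$ be a $(1/T)$-net with $2\le|Y_0|\le T^C$. Fix a rounding
procedure and a prior $\pi$ on finitely many tests $f(x,p)\in\R^d$ with
$|f|\le1/4$. The forecaster starts from the weights $W_1=\pi$ and plays round
$t$ as follows.
\begin{enumerate}
\item For each $q\in Y_0$, let $\mu_t^q$ be the output that the rounding
procedure would give on the next input $q$. Put $\bar f_t(q)=\E f(x_t,p)$,
where $p\sim\mu_t^q$ and $f$ is drawn proportionally to $W_t$.
\item Draw $q_t$ from a distribution on $Y_0$ that satisfies
$\E\ip{y-q}{\bar f_t(q)}\le1/T$ for all $y\in Y$.
\item Give $q_t$ to the rounding procedure and publish $p_t\sim\mu_t$.
\item Observe $y_t$ and set
$W_{t+1}(f)=W_t(f)\big(1+\ip{y_t-q_t}{f(x_t,p_t)}\big)$.
\end{enumerate}
The distribution in step 2 exists by the minimax theorem. Against any
distribution of $y$, the point of $Y_0$ nearest to its mean gives value at
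most $1/T$. Write
\[
 \Bias_T(f)=\sum_t\ip{y_t-q_t}{f(x_t,p_t)},\qquad
 \Mass_T(f)=\sum_t|f(x_t,p_t)|^2 .
\]

\begin{theorem}[Second-order control]\label{thm:somc}
With probability at least $1-1/(2T)$, every test satisfies
\[
 \Bias_T(f)\le4\Mass_T(f)+\log\frac{6T}{\pi(f)} .
\]
\end{theorem}

\begin{proof}
By step 2, each round multiplies the expected total weight by at most $1+1/T$.
By Markov's inequality, the final total is at most $6T$ with the stated
probability. On this event, take the logarithm of $W_{T+1}(f)\le6T$, and use
$\log(1+u)\ge u-u^2$ for $|u|\le1/2$ together with $|y_t-q_t|\le2$.
\end{proof}

\section{Online Rounding for All Convex Functions}\label{sec:round}

This section is purely geometric. Its main statement is the following.

\begin{theorem}[Rounding theorem]\label{thm:round}
For every $\eta>0$ there is $C_\eta$ such that, for every $T$ and
$\delta\in[1/T,1/C_\eta]$, some rounding procedure satisfies
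\begin{align}
 \sum_{t=1}^T\E_{p\sim\mu_t}\Delta_F\big(p,2(q_t-p)\big)&\le C_\eta T^\eta\,\delta T,
 \label{eq:R1}\\
 \sum_{p\in P}\kappa_F(p)&\le C_\eta T^\eta\,\delta^{-K/2}\label{eq:R2}
\end{align}
for every input sequence and every convex $1$-Lipschitz $F:\R^d\to\R$.
\end{theorem}

Section~\ref{sec:tree} sets up the cells, and Section~\ref{sec:flats} reduces
convex functions to affine subspaces. Section~\ref{sec:cover} constructs
covers. Section~\ref{sec:proc} gives the procedure and proves the theorem.

\subsection{A tree of ellipsoids}\label{sec:tree}

Fix a depth $J$ and a ratio $\gamma>0$, which is always assumed to be
sufficiently small. Let $X_0\subseteq B$ be a $\gamma^2$-net of $B$ of size at
most $\gamma^{-C}$. A \emph{step} is an affine map $\tau(x)=c_\tau+A_\tau x$
such that $c_\tau\in X_0$, the entries of $A_\tau$ lie in $\gamma^2\mathbb Z$,
and its singular values lie in $[\gamma/25,\sqrt\gamma]$. The set $\cT$ of
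steps has size at most $\gamma^{-C}$.

A \emph{node} is a word $v=\tau_1\cdots\tau_j$ with $0\le j\le J$. Its children
are the words $v\tau$, and $D_i(v)$ is the set of its descendants $i$ levels
below. We attach to $v$ the map $\tau_v=\tau_1\circ\dots\circ\tau_j$, with
linear part $A_v$, and the ellipsoids $S_v=\tau_v(B)$ and
$\lambda S_v=\tau_v(\lambda B)$. The root has $S_v=B$. Since
$1+\sqrt\gamma+\gamma+\dots\le3/2$,
\begin{equation}\label{eq:nest}
 \lambda S_w\subseteq2S_v\qquad
 \text{for }w\in D_i(v),\ i\ge1,\ \lambda\le\tfrac12\gamma^{-i/2}.
\end{equation}
The \emph{oscillation} of $F$ at $v$ is
\[
 \omega_v(F)=\min_{\alpha\text{ affine}}\ \max_{5S_v}|F-\alpha|.
\]
By \eqref{eq:nest}, it does not increase down the tree. Also,
$\Delta_F(p,\xi)\le4\omega_v(F)$ whenever $p\pm\xi\in5S_v$.

A \emph{flat} of codimension $k\in\{0,\dots,d\}$ is a set
$\Lambda=\{x:\Pi x=a\}$, where $\Pi$ is a $k\times d$ matrix with orthonormal
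rows. The cost of a step for this flat is
\[
 \chi_\Lambda(\tau)=\gamma^{-k}\det(\Pi A_\tau A_\tau^\top\Pi^\top)^{1/2}\,
 \1\{\Lambda\cap\tau(2B)\ne\emptyset\}.
\]
For $k=0$ the flat is $\R^d$ and the cost is $1$. Nonzero costs lie in
$[25^{-d},\gamma^{-d}]$.

\begin{definition}[Balanced flow]
Let $L\ge1$. A nonnegative function $m$ on the nodes is \emph{$L$-balanced} if
$\sum_\tau m(v\tau)\chi_\Lambda(\tau)\le Lm(v)$ for every non-leaf $v$ and
every flat $\Lambda$.
\end{definition}

Taking $k=0$ gives $\sum_{w\in D_i(v)}m(w)\le L^im(v)$. The other conditions
also compose. For a $k\times d$ matrix $\Pi$ with orthonormal rows, put
$\vol_\Pi(v)=\det(\Pi A_vA_v^\top\Pi^\top)^{1/2}$. Then for all $a\in\R^k$,
\begin{equation}\label{eq:cross}
 \sum_{w\in D_i(v)}m(w)\vol_\Pi(w)\1\{a\in\Pi(2S_w)\}
 \le(L\gamma^k)^i\,m(v)\vol_\Pi(v)\1\{a\in\Pi(2S_v)\}.
\end{equation}
For $i=1$, factor $\Pi A_v=M\Pi'$, where $\Pi'$ has orthonormal rows and
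$|\det M|=\vol_\Pi(v)$. Apply the definition to the flat
$\tau_v^{-1}\{\Pi x=a\}$, and use \eqref{eq:nest} for the indicator on the
right. The general case follows by iteration.

\subsection{From flats to convex functions}\label{sec:flats}

Along a balanced flow, the oscillation of every convex function falls by a
factor of nearly $\gamma$ per level.

\begin{lemma}[Decay of oscillation]\label{lem:flats}
For every $\eta\in(0,1)$ there are $b\ge1$ and $\gamma_0>0$, depending only on
$K$ and $\eta$, with the following property. If $\gamma\le\gamma_0$, the flow
$m$ is $L$-balanced, and $F:\R^d\to\R$ is convex, then for all $v$ and $i$,
\[
 \sum_{w\in D_i(v)}m(w)\,\omega_w(F)\le\gamma^{-b}(L\gamma^{1-\eta})^i\,m(v)\,\omega_v(F).
\]
\end{lemma}

\begin{proof}
Say that $F$ has \emph{rank at most $k$} if $F(x)=\varphi(\Pi x)$ plus an
affine function, where $\varphi$ is convex on $\R^k$ and $\Pi$ has $k$
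orthonormal rows. This property is invariant under affine changes of
coordinates. We prove the lemma for all $\eta$ by induction on $k\le d$. For
$k=0$ all oscillations vanish.

Let $k\ge1$, and let $b'$ be the constant for rank $k-1$ and parameter
$\eta/3$. Fix an integer $s\ge3b'/\eta$. For functions of rank at most $k-1$,
the factor over $s$ levels is then at most $(L\gamma^{1-2\eta/3})^s$.

After changing coordinates and scaling, we may assume that $v$ is the root and
that $m(v)=\omega_v(F)=1$. (If either is zero, there is nothing to prove.) Put
\[
 \theta=L\gamma^{1-\eta},\qquad \omega_w=\omega_w(F),\qquad
 \Sigma_i=\sum_{w\in D_i(v)}m(w)\omega_w\le L^i .
\]
For a node $w$, factor $\Pi A_w=M\Pi'$ as above and let
$\psi(z)=\varphi(\Pi\tau_w(0)+Mz)$. Then $F\circ\tau_w$ and $\psi\circ\Pi'$
differ by an affine function, so $\psi$ is within $\omega_w$ of an affine
function on $5B_k$. Consequently the compact set
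$Z=\operatorname{conv}\partial\psi(3B_k)$ has diameter at most $2\omega_w$.
Call $w$ \emph{narrow} if $Z$ has width at most $\gamma^s\omega_w$ in some
direction, and \emph{broad} otherwise.

\emph{Narrow nodes.}
Suppose $\ip e\zeta\in[\alpha,\alpha+\gamma^s\omega_w]$ for all $\zeta\in Z$,
where $|e|=1$. Put $\tilde\zeta=\zeta-(\ip e\zeta-\alpha)e$ and
\[
 \psi_0(z)=\sup\big\{\psi(y)+\ip{\tilde\zeta}{z-y}:\ y\in3B_k,\ \zeta\in\partial\psi(y)\big\}.
\]
This function is convex and has rank at most $k-1$. It is within
$6\gamma^s\omega_w$ of $\psi$ on $3B_k$. Its slopes form a set of diameter at
most $2\omega_w$, so it is within $10\omega_w$ of an affine function on
$5B_k$. Every $w'\in D_s(w)$ has $5S_{w'}\subseteq2S_w$. Applying the induction
hypothesis to $\psi_0\circ\Pi'\circ\tau_w^{-1}$ gives, for small $\gamma$,
\begin{equation}\label{eq:narrow}
 \sum_{w'\in D_s(w)}m(w')\omega_{w'}
 \le\big[10(L\gamma^{1-2\eta/3})^s+6(L\gamma)^s\big]m(w)\omega_w
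 \le\tfrac12\theta^sm(w)\omega_w .
\end{equation}

\emph{Broad nodes.}
By John's theorem, $Z$ contains a ball of radius $r=\gamma^s\omega_w/(2k)$. Let
$\zeta_0$ lie in the concentric ball of radius $r/2$, and put
$\psi_1=\psi-\ip{\zeta_0}\cdot$. This function is $2\omega_w$-Lipschitz on
$3B_k$. For each unit vector $e$ there are $y\in3B_k$ and
$\zeta\in\partial\psi(y)$ with $\ip{\zeta-\zeta_0}e\ge r/2$. Hence, for $t\ge0$,
\[
 \psi_1(te)\ge\psi_1(y)+\ip{\zeta-\zeta_0}{te-y}\ge\psi_1(0)-12\omega_w+tr/2 .
\]
So $\psi_1$ attains its minimum in $\lambda B_k$, where
$\lambda=48d\gamma^{-s}$. It follows that $\partial\psi(\lambda B_k)$ contains
a ball of radius $r/2$.

Let $\MA(E)$ be the Lebesgue measure of $\partial\varphi(E)$. This is the
Monge--Amp\`ere measure of $\varphi$, a Borel measure on $\R^k$
\citep[Chapter~1]{gut}. Subgradients of $\psi$ are $M^\top$ times subgradients
of $\varphi$, so we have shown that
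\[
 \omega_w^k\le C\gamma^{-sk}\vol_\Pi(w)\MA\big(\Pi(\lambda S_w)\big).
\]
Let $s'=2s+1$, and suppose that $w$ has depth $i\ge s'$. Its ancestor $u$ at
depth $i-s'$ satisfies $\lambda S_w\subseteq2S_u$ by \eqref{eq:nest}, and
$\vol_\Pi(w)\le\vol_\Pi(u)$. Moreover $\MA(2B_k)\le C$, because
$\omega_v(F)=1$. Integrating \eqref{eq:cross} with respect to $\MA$ gives
\[
 \sum_{\substack{w\in D_i(v)\\ \text{broad}}}m(w)\omega_w^k
 \le C\gamma^{-sk}L^{s'}\!\!\sum_{u\in D_{i-s'}(v)}\!\!m(u)\vol_\Pi(u)\MA(\Pi(2S_u))
 \le CL^i\gamma^{k(i-s-s')}.
\]
The total flow at depth $i$ is at most $L^i$, so H\"older's inequality yields
\begin{equation}\label{eq:broad}
 \sum_{w\in D_i(v)\text{ broad}}m(w)\omega_w\le C\gamma^{-s-s'}(L\gamma)^i .
\end{equation}
For $i<s'$, this follows directly from $\Sigma_i\le L^i$.

\emph{The recursion.}
The descendants $s$ levels below a broad node $w$ contribute at most
$L^sm(w)\omega_w$. By \eqref{eq:narrow} and \eqref{eq:broad},
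\[
 \Sigma_{i+s}\le\tfrac12\theta^s\Sigma_i+C\gamma^{-4s-1}\theta^{i+s}.
\]
Also $\Sigma_i\le\gamma^{-s}\theta^i$ for $i<s$. Therefore
$\Sigma_i\le2C\gamma^{-4s-1}\theta^i$ for all $i$, and $b=4s+2$ works.
\end{proof}

\subsection{Covers with small crossing cost}\label{sec:cover}

For any weighting of the flats, the ball can be covered by cheap steps that
themselves carry a balanced flow.

\begin{lemma}[Cheap covers]\label{lem:cover}
There is $C_1\ge1$, depending only on $K$, with the following property. For
every finitely supported measure $\nu$ on flats, of total mass $\|\nu\|$, there
is $\cC\subseteq\cT$ such that
\begin{enumerate}
\item[(a)] $B\subseteq\bigcup_{\tau\in\cC}\tau(B)$;
\item[(b)] $\int\chi_\Lambda(\tau)\,d\nu(\Lambda)\le C_1\|\nu\|$ for every
$\tau\in\cC$;
\item[(c)] $\sum_{\tau\in\cC}\gamma^d|\det A_\tau|^{-1}\chi_\Lambda(\tau)\le
C_1\log(1/\gamma)$ for every flat $\Lambda$.
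\end{enumerate}
\end{lemma}

\begin{proof}
Fix a nonempty set $X\subseteq X_0$. We first cover half of it.

\emph{A metric adapted to $X$.}
We use entropic optimal transport from $X$ to the uniform probability measure
$\mathsf u$ on $B$. For $a\in\R^X$, put
$\Psi_a(z)=\sum_{x\in X}e^{\ip xz/\gamma-a_x}$. The function
$|X|^{-1}\sum_xa_x+\int\log\Psi_a\,d\mathsf u$ is unchanged when a constant is
added to $a$, and it is coercive on $\{\sum_xa_x=0\}$. So it has a minimizer
$a$. For $x\in\R^d$, let $\mathsf P_x$ be the probability measure proportional
to $e^{\ip xz/\gamma}\Psi_a(z)^{-1}\mathsf u(dz)$. It is log-concave, and the
first-order conditions for $a$ give
\begin{equation}\label{eq:ot}
 \frac1{|X|}\sum_{x\in X}\mathsf P_x=\mathsf u .
\end{equation}
Define
\[
 U(x)=\log\int\frac{e^{\ip xz/\gamma}}{\Psi_a(z)}\,\mathsf u(dz)+\frac{|x|^2}{2\gamma},
 \qquad H_x=\nabla^2U(x)=\frac{\Cov(\mathsf P_x)}{\gamma^2}+\frac I\gamma .
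\]
Then $I/\gamma\preceq H_x\preceq2I/\gamma^2$, and $|\nabla U|\le3/\gamma$ on
$2B$. Put $E_x(r)=\{y:|H_x^{1/2}(y-x)|\le r\}$. A centered log-concave real
variable satisfies $|\E\xi^3|\le2(\E\xi^2)^{3/2}$ \citep{be}, so $U$ is
self-concordant. By \citet[Theorem~2.1.1]{nn},
\begin{equation}\label{eq:sc}
 H_x/4\preceq H_y\preceq4H_x\qquad\text{for }y\in E_x(1/2).
\end{equation}

\emph{The steps.}
Let $r_0=1/100$, and choose a maximal $N\subseteq X$ for which the ellipsoids
$E_x(r_0)$, $x\in N$, are disjoint. By \eqref{eq:sc}, the ellipsoids
$E_x(5r_0)$, $x\in N$, cover $X$. Also, each point $y$ lies in at most $C$ of
the ellipsoids $E_x(1/2)$, $x\in N$. Indeed, the corresponding $E_x(r_0)$ are
disjoint subsets of $E_y(2)$, each with a constant fraction of its volume.

For $x\in N$, let $\tau_x$ have center $x$ and the matrix
$9r_0H_x^{-1/2}$, rounded entrywise to $\gamma^2\mathbb Z$. For small $\gamma$,
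\[
 E_x(6r_0)\subseteq\tau_x(B)\subseteq E_x(12r_0).
\]
Thus $\tau_x\in\cT$, and $\tau_x(B)$ contains the $\gamma^2$-neighborhood of
$E_x(5r_0)$. The weight $m_x=\gamma^d/|\det A_{\tau_x}|$ is within a constant
factor of $\gamma^d(\det H_x)^{1/2}$.

\emph{Crossings.}
Let $\Lambda$ be a flat of codimension $k$ with matrix $\Pi$, and let
$V=\ker\Pi$. Write $H|_V$ for the restriction of a quadratic form to $V$. The
Schur complement identity $\det H\cdot\det(\Pi H^{-1}\Pi^\top)=\det(H|_V)$
gives
\[
 m_x\chi_\Lambda(\tau_x)\le C\gamma^{d-k}\det(H_x|_V)^{1/2}\,
 \1\{\Lambda\cap E_x(1/4)\neq\emptyset\}.
\]
If $\Lambda$ meets $E_x(1/4)$, then $\Lambda\cap E_x(1/2)$ has
$(d-k)$-dimensional volume at least $c\det(H_x|_V)^{-1/2}$. Using
\eqref{eq:sc} and the bounded overlap,
\begin{equation}\label{eq:onecross}
 \sum_{x\in N}m_x\chi_\Lambda(\tau_x)
 \le C\gamma^{d-k}\int_{\Lambda\cap2B}\det(H_y|_V)\,dy\le C .
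\end{equation}
For the last inequality, note that the integral is the volume of the image of
$\Lambda\cap2B$ under the injective map $\nabla(U|_\Lambda)$. This image lies
in a ball of radius $3/\gamma$. When $k=d$, \eqref{eq:onecross} is the bounded
overlap itself.

\emph{Mass.}
We claim that for $x\in N$,
\begin{equation}\label{eq:mass}
 |X\cap E_x(5r_0)|\le Cm_x|X| .
\end{equation}
Let $\bar z_y$ be the mean of $\mathsf P_y$. The Jacobian of
$y\mapsto\bar z_y$ is $\Cov(\mathsf P_y)/\gamma$, and
$\Cov(\mathsf P_y)\preceq4\gamma^2H_x$ on $E_x(5r_0)$. So for $y\in E_x(5r_0)$,
\[
 |H_x^{-1/2}(\bar z_y-\bar z_x)|\le\gamma,\qquad
 \E_{z\sim\mathsf P_y}|H_x^{-1/2}(z-\bar z_x)|^2\le(4d+1)\gamma^2 .
\]
Each such $\mathsf P_y$ therefore gives mass at least $1/2$ to the ellipsoid
$\{z:|H_x^{-1/2}(z-\bar z_x)|^2\le(8d+2)\gamma^2\}$. The $\mathsf u$-measure of
this ellipsoid is at most $Cm_x$, so \eqref{eq:ot} proves \eqref{eq:mass}.

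\emph{Iteration.}
By \eqref{eq:onecross} and \eqref{eq:mass},
\[
 \sum_{x\in N}|X\cap E_x(5r_0)|\int\chi_\Lambda(\tau_x)\,d\nu\le C|X|\,\|\nu\| .
\]
For $C_1$ large enough, the $x\in N$ whose steps violate (b) account for at
most half of $X$. Add the other steps to $\cC$, and delete from $X$ the points
in their ellipsoids $E_x(5r_0)$. Starting from $X_0$, this process ends after
at most $C\log(1/\gamma)$ repetitions. Then (a) holds because $X_0$ is a
$\gamma^2$-net, and (c) follows by summing \eqref{eq:onecross} over the
repetitions.
\end{proof}

\subsection{The rounding procedure}\label{sec:proc}

Fix $\eta\in(0,1)$, take $b$ from Lemma~\ref{lem:flats}, and set
$J=\lceil b/\eta\rceil$ and $\gamma=\delta^{1/J}$. The condition
$\delta\le1/C_\eta$ makes $\gamma$ as small as required.

There is a set $\cF$ of at most $\gamma^{-C}$ flats such that every flat
$\Lambda$ has some $\Lambda'\in\cF$ with $\chi_\Lambda\le2\chi_{\Lambda'}$ on
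$\cT$. To see this, fix $k$. Whether $\chi_\Lambda(\tau)$ is zero, and which
dyadic interval contains it, are determined by the signs of
$C\log(1/\gamma)$ polynomials of bounded degree in $(\Pi,a)$. A family of $n$
polynomials of degree at most $D$ in $r$ variables has $O(Dn)^r$ sign patterns
\citep[Section~6.2]{mat}. We keep one flat for each pattern.

Let $M_0=\lceil\gamma^{-d}\rceil$, and let $M\le T^C$ be $M_0$ times the number
of nodes. Put $n_*=\lceil\log_2(TM)\rceil+2$ and $L_0=2C_1n_*$.

\paragraph{Weights.}
The procedure records paths from the root to a leaf. At each non-leaf node,
the visits of recorded paths are divided into epochs of lengths $n_e=2^eM_0$
for $e=0,1,\dots$. The node keeps weights $W(\Lambda)$ on $\cF$, which are
reset to $1/|\cF|$ at the start of each epoch. A step $\tau$ is \emph{allowed}
at the node if
\[
 \sum_{\Lambda\in\cF}W(\Lambda)\chi_\Lambda(\tau)\le L_0 .
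\]
A path is allowed if all its steps are. When a recorded path leaves the node
by $\tau$ during epoch $e$, each $W(\Lambda)$ is multiplied by
$1+\chi_\Lambda(\tau)/(L_0n_e)$.

\paragraph{One round.}
Initially $P=\emptyset$. On input $q_t$, repeat the following $M$ times: find
an allowed path whose leaf $w$ has $q_t\in S_w$ and $S_w\cap P\ne\emptyset$,
record the path, and select a point of $S_w\cap P$. Ties are broken in a fixed
order. If all repetitions succeed, $\mu_t$ is the empirical distribution of
the $M$ selected points. At the first failure, stop, add $q_t$ to $P$, and let
$\mu_t$ be the point mass at $q_t$.

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Let $L=C\log^2T$ for a sufficiently large $C$. Since $F$ is $1$-Lipschitz, all
oscillations are at most $5$. By Lemma~\ref{lem:flats} and the choice of $J$,
every $L$-balanced flow satisfies
\begin{equation}\label{eq:levels}
 \sum_{v\text{ at depth }j}m(v)\omega_v(F)\le5\delta^{-2\eta}L^j\gamma^j\,m(\mathrm{root}),
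 \qquad0\le j\le J .
\end{equation}

\emph{Rounding error.}
A visit in epoch $e$ raises the total weight at a node by at most $1/n_e$, so
this total never exceeds $2$. Since $1+u\ge2^u$ on $[0,1]$, the costs for any
$\Lambda\in\cF$ of the steps taken in epoch $e$ sum to at most
$L_0n_e\log_2(2|\cF|)$.

Call a node \emph{heavy} if it receives at least $M_0$ visits in the whole
run. The lengths of the epochs begun at a heavy node sum to at most three
times its number of visits. Let $m(w)$ be the number of recorded paths through
$w$ if all proper ancestors of $w$ are heavy, and zero otherwise. By the
preceding bounds and the choice of $\cF$, this flow is $L$-balanced. It has
$m(\mathrm{root})\le TM$, and at the leaves it omits at most $M$ paths.

If $p,q\in S_w$, then $p\pm2(q-p)\in5S_w$. Rounds in which $q_t$ is added to
$P$ have zero error. By \eqref{eq:levels}, the left side of \eqref{eq:R1} is
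at most
\begin{equation}\label{eq:first}
 \frac4M\big(5M+5\delta^{1-2\eta}L^JTM\big)\le40L^J\delta^{-2\eta}\cdot\delta T .
\end{equation}

\emph{A cover that was always allowed.}
For each non-leaf node $v$, let $\nu_v$ be the sum over its epochs of the last
weight vector of the epoch. Then $\|\nu_v\|\le2n_*$. Weights only increase
within an epoch, so $\nu_v$ dominates every weight vector ever held at $v$.
Let $\cC_v$ be the cover that Lemma~\ref{lem:cover} gives for $\nu_v$. By (b),
its steps were allowed at $v$ at all times.

Define a flow by $m^*(\mathrm{root})=1$ and
\[
 m^*(v\tau)=m^*(v)\,\gamma^d|\det A_\tau|^{-1}\1\{\tau\in\cC_v\}.
\]
By (c), it is $L$-balanced. By (a), the ellipsoids of the leaves with
$m^*(w)>0$ cover $B$. For each $p\in P$, choose such a leaf $w(p)$ with
$p\in S_{w(p)}$. When $p$ was added to $P$, the path to $w(p)$ was allowed, so
$S_{w(p)}$ contained no earlier representative. Hence $p\mapsto w(p)$ is
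injective.

\emph{Curvature.}
Fix $p\in P$. Let $\sigma$ be the shortest semi-axis of $S_{w(p)}$, and let
$\omega_j(p)$ be the oscillation of $F$ at the ancestor of $w(p)$ at depth
$j$. The bounds on singular values give $25^{-J}\delta\le\sigma\le1$ and
$|\det A_{w(p)}|\le\sigma\delta^{(d-1)/2}$. Since
$m^*(w(p))=\delta^d/|\det A_{w(p)}|$,
\begin{equation}\label{eq:sigma}
 1/\sigma\le\delta^{-K/2}\,m^*(w(p)).
\end{equation}
The ancestor $v$ at depth $j$ has all its semi-axes at least
$\sigma_j=\sigma\gamma^{-(J-j)/2}$, and $p\in2S_v$. By convexity,
$\Delta_F(p,\xi)\le4\omega_j(p)|\xi|/\sigma_j$ for $|\xi|\le\sigma_j$.
Therefore
\[
 \frac{\Delta_F(p,\xi)}{(|\xi|+\delta)^2}\le
 \begin{cases}
 4\omega_J(p)/(\delta\sigma),&|\xi|\le\sigma_J,\\
 4\omega_j(p)\,\delta\gamma^{-j-1}/\sigma^2,&\sigma_{j+1}<|\xi|\le\sigma_j,\quad0\le j<J,\\
 2/\sigma,&|\xi|>\sigma_0,
 \end{cases}
\]
where the last case uses $\Delta_F(p,\xi)\le2|\xi|$. Combining this with
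$\delta/\sigma\le25^J$ and \eqref{eq:sigma},
\[
 \kappa_F(p)\le C_\eta\gamma^{-1}\delta^{-K/2}\,m^*(w(p))
 \Big(1+\sum_{j=0}^J\gamma^{-j}\omega_j(p)\Big).
\]
Now sum over $p$. The leaves $w(p)$ are distinct, and the leaves below a node
$v$ at depth $j$ carry flow at most $L^{J-j}m^*(v)$. By \eqref{eq:levels} and
$\gamma^{-1}\le\delta^{-\eta}$,
\begin{equation}\label{eq:second}
 \sum_{p\in P}\kappa_F(p)\le C_\eta L^J\delta^{-3\eta}\cdot\delta^{-K/2}.
\end{equation}
Finally, $L^J\delta^{-3\eta}\le C_\eta T^{4\eta}$. Replacing $\eta$ by $\eta/4$
in \eqref{eq:first} and \eqref{eq:second} proves the theorem.
\end{proof}

\section{Bounded Decision Tasks}

We now combine Theorems~\ref{thm:somc} and~\ref{thm:round}, and then show that
the resulting omniprediction bound is tight.

\subsection{The main theorem}

\begin{theorem}[Omniprediction and downstream swap regret]\label{thm:main}
Let $K\ge2$, $\eta>0$ and $T\ge2$, and let $\cG$ be finite. There is a
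forecaster such that, against every adversary, with probability at least
$1-1/T$,
\[
 \max\{\Omni_T(\cG),\ \CDL_T\}\le
 C_\eta T^\eta\Big(T^{K/(K+2)}+\sqrt{T\log|\cG|}\Big).
\]
\end{theorem}

\begin{proof}
Set $\delta=\max\{T^{-2/(K+2)},\sqrt{\log|\cG|/T}\}$. A best response to any
$p\in Y$ has regret at most $4$ in a round, so the claim is trivial unless
$\delta$ is small enough for Theorem~\ref{thm:round}. We use the rounding
procedure of that theorem.

\emph{The tests.}
Let $Z_0\subseteq B$ be a $(1/T)$-net of size at most $T^C$. The tests are
\[
 f(x,p)=\1\{p\in Q\}\,\frac{G(x)-\zeta_p}{64\kappa}.
\]
Here $\kappa\in[1,1/\delta]$ is a power of two, $G$ is a member of $\cG$ or a
constant in $Z_0$, $Q\subseteq Y_0$, and $\zeta_p\in Z_0$ for $p\in Q$. Under
the prior, $\kappa$ and the $\zeta_p$ are uniform, and each point belongs to
$Q$ independently with probability $1/|Y_0|$. The map $G$ is uniform on $\cG$
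or uniform on $Z_0$, with probability $1/2$ each.

On the event of Theorem~\ref{thm:somc}, for all these parameters and all
nonempty $Q$,
\begin{equation}\label{eq:tests}
 \sum_{t:\,p_t\in Q}\Big[\ip{y_t-q_t}{G(x_t)-\zeta_{p_t}}
 -\frac{|G(x_t)-\zeta_{p_t}|^2}{16\kappa}\Big]
 \le C\kappa\big(\log|\cG|+|Q|\log T\big).
\end{equation}
The term $\log|\cG|$ is absent when $G$ is constant. Moving each $\zeta_p$, or
a constant $G$, by at most $1/T$ changes the left side by at most $C$. So
\eqref{eq:tests} holds for arbitrary vectors of $B$ in these roles.

\emph{Realized rounding error.}
Put $\rho_t(F)=\Delta_F(p_t,2(q_t-p_t))\in[0,8]$, and let $\bar\rho_t(F)$ be
its mean under $p_t\sim\mu_t$. Since $e^u\le1+2u$ on $[0,1]$, the process
$\exp(\sum_{s\le t}(\rho_s-2\bar\rho_s)/8)$ is a supermartingale for each $F$.
The convex $1$-Lipschitz functions with $F(0)=0$ have a uniform $\delta$-net on
$5B$ of size $\exp(C\delta^{-d/2})$ \citep{bro}. Take a union bound over this
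net and apply \eqref{eq:R1}. With probability at least $1-1/(2T)$, every $F$
satisfies
\begin{equation}\label{eq:real}
 \sum_t\big(\rho_t(F)+\delta\big)\le C_\eta T^\eta\delta T+C\delta^{-d/2}+C\log T .
\end{equation}

\emph{Cancellation.}
Work on both events and fix a task. For $p\in P$, let $\kappa_p$ be the least
power of two that is at least $\kappa_F(p)$, and put $\zeta_p=g(\br(p))$. Then
$\kappa_p\le2\kappa_F(p)\le1/\delta$. Apply Lemma~\ref{lem:growth} in every
round with $\kappa=\kappa_{p_t}$. Its last two terms are summed in
\eqref{eq:real}, and its first two terms are the summands of \eqref{eq:tests}.

For a hypothesis $h$, use \eqref{eq:tests} with $G=g\circ h$, once for each
nonempty set $Q=\{p\in P:\kappa_p=\kappa\}$. The possible values of $\kappa$
sum to at most $2/\delta$, so the total is at most
\[
 \frac{C\log|\cG|}\delta+C\log T\sum_{p\in P}\kappa_F(p).
\]
For a swap rule $\phi$, use \eqref{eq:tests} once for each $p\in P$, with
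$Q=\{p\}$ and the constant $G=g(\phi(p))$. This gives the same bound without
its first term. By \eqref{eq:R2}, both regrets are at most
\[
 C_\eta T^\eta\big(\delta T+\delta^{-K/2}\log T\big)+\frac{C\log|\cG|}\delta .
\]
Substitute the value of $\delta$, and halve $\eta$ to absorb the logarithm.
\end{proof}

\subsection{Lower bounds}

In the hard instance, the true distributions lie on a hyperplane. A forecaster
that strays from them loses to a hypothesis that knows them. A forecaster that
stays close loses on a task whose decision boundary passes just above or just
below each of them, according to the realized noise.

\begin{theorem}[Lower bounds]\label{thm:lower}
For every $K\ge2$ there is a fixed class $\cG$ of three slope maps with the
following property. For all large $T$, some oblivious random sequence forces
every forecaster to have
\[
 \E\,\Omni_T(\cG)\ge cT^{K/(K+2)}.
\]
Also, for $2\le n\le2^T$, some class of size at most $n$ forces
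$\E\,\Omni_T(\cG)\ge c\sqrt{T\log n}$.
\end{theorem}

\begin{proof}
The second claim is the usual bound for experts. Present
$\lfloor\log_2n\rfloor$ contexts cyclically, let the outcome be a fair coin on
two of the classes, and compare with all binary labelings under the $0$--$1$
loss.

For the first claim, write points of $\R^d$ as $(x,z)\in\R^{d-1}\times\R$. Let
$\theta:\R^{d-1}\to\R$ be smooth, with
$|\theta|,|\nabla\theta|,\|\nabla^2\theta\|\le1/2$. For $\sigma\in\{-1,0,1\}$,
the function
\[
 \Phi_\sigma(x,z)=|x|^2/2+\sigma(z-\theta(x))
\]
is convex. The task $\theta$ has actions
$(u,\sigma)\in B_{d-1}\times\{-1,0,1\}$, and the loss of $(u,\sigma)$ is minus
the tangent affine function of $\Phi_\sigma$ at $(u,0)$. The slope of this
action is $(u-\sigma\nabla\theta(u),\sigma)$. A best response to $(x,z)$ is
$(x,\operatorname{sign}(z-\theta(x)))$. Slopes have norm at most $3$, and we
omit the normalizing factor $1/3$.

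Let $\cG$ consist of the three maps $x\mapsto(x,\sigma)$. Put
$\eps=T^{-1/(d+3)}$. The contexts are $N\asymp\eps^{-(d-1)}$ points $x^j$ that
are $\eps$-separated and lie close enough to the origin that $q^j=(x^j,0)$
gives each class probability at least $1/(2K)$. Present them cyclically, and
draw each outcome independently with mean $q^j$. All our tasks will have
$\nabla\theta(x^j)=0$, so the hypotheses $h_\sigma(x)=(x,\sigma)$ have slope
maps in $\cG$. Note that $\sqrt{NT}\asymp T\eps^2=T^{K/(K+2)}$.

Let $\beta=c_1\eps^2$, and let $c_1,c_2>0$ be small constants. Call a round
with context $x^j$ and forecast $(x,z)$ \emph{close} if $|x-x^j|\le\eps/4$ and
$|z|\le\beta$. Let $R$ be the number of other rounds.

\emph{Case 1: $\E R\ge c_2T$.}
For $\theta\equiv\beta$, the conditional expected regret against $h_{-1}$ in a
round is at least $|x-x^j|^2/2+2\beta\1\{z>\beta\}$. For $\theta\equiv-\beta$
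and $h_1$, the same holds with $\1\{z<-\beta\}$. Averaging the two gives
$\E\,\Omni_T(\cG)\ge\min\{\eps^2/32,\beta\}\,c_2T$.

\emph{Case 2: $\E R<c_2T$.}
Fix a smooth bump $\varphi$ that equals $1$ on the ball of radius $1/4$ and
vanishes outside the ball of radius $1/2$. For $s\in\{-1,1\}^N$, put
\[
 \theta_s(x)=2\beta\sum_js_j\,\varphi\big((x-x^j)/\eps\big).
\]
This satisfies the derivative bounds when $c_1$ is small. Let $a_t^s$ be the
best response to $p_t$ in this task. At $q^j$, the action $h_0(x^j)$ is within
$2\beta$ of optimal. So the regret against $h_0$ in a round with context $x^j$
is at least
\[
 -2\beta+\ip{y_t-q^j}{(x^j,0)-g(a_t^s)}.
\]

In a close round, $g(a_t^s)=(x,-s_j)$. The first $d-1$ coordinates of the inner
product then contribute a mean-zero term that does not depend on $s$. Over all
close rounds, the last coordinate contributes $\sum_js_jV_j$, where $V_j$ is
the sum of $(y_t)_d$ over the close rounds with context $x^j$.

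Each $V_j$ is a martingale. If $n_j$ is its expected number of terms, then
$\E V_j^2\ge cn_j$ and $\E V_j^4\le C(T/N)^2$. H\"older's inequality gives
$\E|V_j|\ge cn_j^{3/2}N/T$. Since $\sum_jn_j\ge T/2$, convexity gives
$\sum_j\E|V_j|\ge c\sqrt{NT}$.

Let $\Xi_s$ be the sum of the inner products over the rounds that are not
close. Closeness is determined before the outcome, so Hoeffding's lemma gives
$\E\exp(-\lambda\Xi_s-C\lambda^2R)\le1$ for each $s$ and $\lambda>0$. Hence
$\E\max_s(-\Xi_s)\le C\lambda c_2T+N/\lambda$, which is $C\sqrt{c_2NT}$ for the
best $\lambda$. Choosing $s_j$ to be the sign of $V_j$, we obtain
\[
 \E\,\Omni_T(\cG)\ge c\sqrt{NT}-C\sqrt{c_2NT}-2c_1T\eps^2 .
\]
Here $c$ and $C$ do not depend on $c_1$ or $c_2$, so small values of $c_1$ and
$c_2$ finish the proof.
\end{proof}

\section{Discussion and Open Problems}

Theorems~\ref{thm:main} and~\ref{thm:lower} determine the regret of online
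multiclass omniprediction, in both $T$ and $|\cG|$, up to a factor $T^{o(1)}$.
We do not know whether that factor can be made polylogarithmic for every $K$.
It comes from the induction on rank and from the logarithmic loss at each
level of the tree. Our constants grow quickly with $K$ and $1/\eta$, so the
results say nothing when the number of classes grows with $T$. The forecaster
enumerates ellipsoids and hypotheses, and an oracle-efficient version would be
valuable. Finally, we have proved only an upper bound for calibration decision
loss. Without hypotheses to compete against, a forecaster may use later rounds
to repair the bias of earlier buckets, and this might lower the exponent.

In summary, cancelling mass against drift lets each forecast value be charged
only for the curvature of the loss at that value. With two outcomes a uniform
grid keeps the total curvature small. With more outcomes the forecast values
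must adapt to the data, and controlling affine subspaces is enough to choose
them online for every loss at once.

\end{document}
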